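\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathbb N_0}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\FK}{\mathcal F_K}
\newcommand{\BB}{\mathcal B_\chi}
\newcommand{\UU}{\mathcal U}
\newcommand{\CC}{\mathscr C}
\newcommand{\Sim}{\mathscr S}
\newcommand{\cm}{c_{\mathrm{mod}}}
\newcommand{\cd}{c_{\mathrm{dir}}}
\newcommand{\Smid}{S_{\mathrm{mid}}}
\newcommand{\Smod}{S_{\mathrm{mod}}}
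\newcommand{\Sdir}{S_{\mathrm{dir}}}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\setlist[enumerate]{label=\textup{(\alph*)},topsep=4pt,itemsep=2pt,leftmargin=*}
\setlist[itemize]{topsep=4pt,itemsep=2pt}

\title{\textbf{A Short Proof of Optimal Faithful Simulation}\\[5pt]
\large for Derivative Queries under Smooth Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a deterministic procedure make scalar queries to the values and derivatives of $f\circ\chi$, where $\chi$ is a known smooth diffeomorphism between open intervals and $f$ is an arbitrary smooth function on an unknown subinterval. Castro Mar\'in determined the exact number of queries to $f$ needed to reproduce the domain, the output and the full record of such a procedure, when internal operations are free: each datum of $f$ that enters a recorded response with a nonzero coefficient must be read, and reading each of them once suffices. We give a short proof of this theorem in the same generality. The simulator keeps only the input and a table of values, on which it replays the given procedure. The lower bound comes from adding to $f$ a monomial multiplied by a cutoff function. From the theorem we recover his exact costs for two successive changes. We also shorten the proof of his dichotomy for a change followed by its inverse, reducing it to the fact that the powers of a nonconstant series cannot all be polynomials of bounded degree.
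\end{abstract}

\section{Introduction}\label{sec:intro}

A numerical procedure written for one variable may have to be run on a function that is accessible only in another. The chain rule turns each derivative that the procedure requests into a linear combination of accessible derivatives. Some of these have coefficient zero, and some are shared by several requests. One would like to know whether these are the only possible savings, given that a simulator may choose its nodes and orders adaptively.

Questions of this kind belong to information-based complexity. Bakhvalov~\cite{bakhvalov} and Traub and Wo\'zniakowski~\cite{tw} obtain lower bounds from inputs that an algorithm cannot tell apart, and Novak~\cite{novak} makes systematic use of bump functions to build such inputs. For derivative queries under a change of variables, the exact answer is due to Castro Mar\'in~\cite{cm}. The model and the theorems below are his, and his proof is the only earlier one known to us. Our contribution is a simpler proof.

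Fix a smooth diffeomorphism $\chi$ between open intervals and a deterministic procedure $\CC$ that queries $f\circ\chi$. A simulation of $\CC$ queries $f$. It is \emph{faithful} if, for every smooth $f$ on an open subinterval of the range of $\chi$, it terminates on the same inputs as $\CC$, returns the same output, and recovers all the queries and responses of $\CC$. Call a datum $f^{(k)}(a)$ \emph{active} if it enters one of those responses with a nonzero coefficient. The main theorem \cite[Theorems 8.8 and 8.9]{cm} says that, on each terminating input, every faithful simulation reads all active data, and that some faithful simulation reads each of them once and reads nothing else. No bound on the number or the orders of the queries is assumed.

The upper bound in~\cite{cm} is built in two layers. A first machine replaces each query by a block of states that accumulates a sum. A second machine, constructed for a separate reuse lemma, removes repeated queries. Each layer is verified by translating computations in both directions. We replace both layers by one rule: run $\CC$ on the table of data read so far, and if it stops for want of a datum, read that datum. Every such trial is an initial segment of the true computation. This one fact gives the domain, the output, the record and the count, and the reuse lemma becomes the special case $\chi=\mathrm{id}$.

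The lower bound in~\cite{cm} uses Hermite interpolation, followed by an induction along the computation of $\CC$ up to the first response that a perturbation alters. We need neither. A monomial times a cutoff alters one datum and preserves all the others that matter. Moreover, each entry of a record states the value of a derivative, so one false entry already contradicts faithfulness, whatever $\CC$ does on the perturbed function.

For successive changes, we observe that the two tasks compared in~\cite{cm} are themselves faithful simulations, so their costs need no separate lower bound. The dichotomy for a change followed by its inverse rests on a count of active orders. As in \cite[Lemma 9.8]{cm}, we use that the coefficients along a diagonal of the composition matrix are governed by a polynomial; Knuth~\cite{knuth} gives a general account of these polynomials. The earlier proof locates the first nonlinear Taylor term and computes degrees and leading coefficients. We only need infinitely many of the polynomials to be nonzero, which takes one sentence.

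The remaining tools are also familiar. Lemma~\ref{lem:runs} is the use principle of computability theory~\cite{soare}. Storing responses in a table goes back at least to Michie~\cite{michie}, and restarting a task after fetching a missing dependency is one of the scheduling strategies described by Mokhov, Mitchell and Peyton Jones~\cite{mokhov}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:simulation} proves the main theorem, and Section~\ref{sec:composition} treats successive changes. No result of~\cite{cm} is used in the proofs.

\section{Procedures and Runs}\label{sec:model}

We use the procedures of~\cite{cm}, and allow them to run on partial tables as well as on functions.

\subsection{Oracles, States, and Records}

A \emph{query} is an element $(z,k)$ of $\QQ=\R\times\Nn$, with \emph{node} $z$ and \emph{order} $k$. An \emph{oracle} is a partial map $O$ from $\QQ$ to $\R$, and a \emph{table} is an oracle with finite domain. We write $O\subseteq O'$ when $O'$ extends $O$. A smooth function $f$ on an open interval $I_f$ gives the oracle $E_f(z,k)=f^{(k)}(z)$, with domain $I_f\times\Nn$.

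\begin{definition}[Procedure and run]\label{def:procedure}
A \emph{procedure} has a set of states, divided into internal, query, output and blocking states, and a partial map $\iota$ from $\R$ to the states. An internal state $s$ has a successor $U(s)$. A query state $s$ has a query $Q(s)\in\QQ$ and a partial map $\eta\mapsto V(s,\eta)$ from $\R$ to the states. An output state $s$ has a value $A(s)\in\R$. These maps are arbitrary; in particular, they need not be computable.

The \emph{run} on an oracle $O$ and an input $x\in\R$ is the sequence of states that starts at $\iota(x)$ and continues, for as long as possible, by the steps
\[
s\mapsto U(s)\quad(s\text{ internal}),\qquad
s\mapsto V\bigl(s,O(Q(s))\bigr)\quad(s\text{ a query state}).
\]
It may be empty or infinite. It \emph{waits at} $q$ if it ends in a query state whose query $q$ lies outside $\Dom O$. It is \emph{valid} if it ends in an output state $s$. In that case its \emph{output} is $A(s)$, and its \emph{record} is the list of the triples $(z,k,O(z,k))$ for its successive queries, with repetitions.
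\end{definition}

A run on $(f,x)$ means a run on $(E_f,x)$. The valid runs on $(f,x)$ are the valid computations of~\cite{cm}, and the cost of such a run is the length of its record.

\begin{lemma}[Comparison of runs]\label{lem:runs}
Fix a procedure, an input, and two oracles $O$ and $O'$.
\begin{enumerate}
\item If $O\subseteq O'$, the run on $O$ is an initial segment of the run on $O'$. The two are equal unless the first waits at some query.
\item If the run on $O$ is valid and $O'$ gives the same response to each of its queries, the two runs are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
The runs start alike. From a common state they take the same step, or both stop, unless that state asks a query which the oracles treat differently. In (a) this can happen only where the first run waits. In (b) it cannot happen.
\end{proof}

\subsection{Description by Histories}

A \emph{method with budget} $n\ge1$ consists of partial maps $\Phi_0,\dots,\Phi_n$. The map $\Phi_k$ sends a history $(x,\eta_1,\dots,\eta_k)$ to a query or to an output, and $\Phi_n$ gives only outputs. On $(f,x)$ the method starts from $(x)$, obeys these maps, and appends each response to the history. The execution is valid if it reaches an output. For completeness we include the equivalence of the two descriptions, using the constructions of \cite[Theorem 4.1 and Proposition 5.1]{cm}. It is not needed later.

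\begin{proposition}[Equivalence under a finite budget]
For each procedure $\CC$ and each $n\ge1$, there is a method with budget $n$ that is valid on $(f,x)$ exactly when $\CC$ has a valid run there with at most $n$ queries. For each method, there is a procedure that is valid on exactly the same pairs $(f,x)$. In both directions, outputs and records are preserved.
\end{proposition}

\begin{proof}
Given $(x,\eta_1,\dots,\eta_k)$, start $\CC$ at $x$ and supply $\eta_1,\dots,\eta_k$ as its first $k$ responses. If it accepts them all and then, after finitely many internal steps, produces an output, or asks a query with $k<n$, let $\Phi_k$ be that output or query. Otherwise leave $\Phi_k$ undefined. By induction on $k\le n$, the method receives $k$ responses on $(f,x)$ exactly when $\CC$ does, and these are the same responses to the same queries. Hence either one outputs a value after $k\le n$ queries exactly when the other does.

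Conversely, take the histories as states, with $\iota(x)=(x)$. Let $\Phi_k$ designate the query and output states, let the others block, and let $V$ append the response. The runs of this procedure are the executions of the method.
\end{proof}

\section{Faithful Simulation under a Change of Variables}\label{sec:simulation}

Fix a $C^\infty$ diffeomorphism $\chi:J\to K$ between nonempty open intervals. Let $\FK$ be the class of smooth functions $f:I_f\to\R$, where $I_f$ ranges over the nonempty open subintervals of $K$. Put $g_f=f\circ\chi$, on the interval $\chi^{-1}(I_f)$. Procedures may depend on $\chi$, but not on $f$ or $I_f$.

\subsection{Active Pairs and the Main Theorem}

The Taylor polynomial of order $r$ of a composition is the composition of the Taylor polynomials, truncated at degree $r$. This is the classical form of Fa\`a di Bruno's formula; see \cite[Theorem 13]{hartmann} for a proof. In terms of the formal series $T_t(z)=\sum_{m\ge1}\chi^{(m)}(t)z^m/m!$, it reads
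\begin{equation}\label{eq:chain}
g_f^{(r)}(t)=\sum_{k=0}^r b^\chi_{r,k}(t)\,f^{(k)}(\chi(t)),
\qquad
b^\chi_{r,k}(t)=\frac{r!}{k!}\,[z^r]\,T_t(z)^k,
\end{equation}
where $[z^r]$ extracts the coefficient of $z^r$. The first identity determines its coefficients, as one sees by testing it on powers of $y-\chi(t)$. For $t\in J$ and $r\in\Nn$, the \emph{active orders} and the \emph{active pairs} of $(t,r)$ are
\[
A_\chi(t,r)=\{k\le r: b^\chi_{r,k}(t)\ne0\},\qquad
\BB(t,r)=\{\chi(t)\}\times A_\chi(t,r).
\]
Since $b^\chi_{r,r}(t)=\chi'(t)^r\ne0$, the order $r$ is always active.

\begin{definition}[Faithful simulation]
A \emph{faithful simulation} of a procedure $\CC$ under $\chi$ is a procedure $\Sim$ whose output states carry fixed lists, called \emph{annotations}, with the following property. For all $f\in\FK$ and $x\in\R$, the run of $\Sim$ on $(f,x)$ is valid exactly when the run of $\CC$ on $(g_f,x)$ is valid. When they are valid, their outputs agree, and the final annotation of $\Sim$ is the record of $\CC$.
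\end{definition}

For a valid run of $\CC$ on $(g_f,x)$, let $\UU(f,x)$ be the finite union of the sets $\BB(t,r)$ over the entries $(t,r,\eta)$ of its record.

\begin{theorem}[Optimal faithful simulation]\label{thm:main}
Let $\CC$ be any procedure. In the following statements, $(f,x)\in\FK\times\R$ ranges over the pairs for which the run of $\CC$ on $(g_f,x)$ is valid.
\begin{enumerate}
\item There is a faithful simulation of $\CC$ that, on every such $(f,x)$, queries each pair of $\UU(f,x)$ once and makes no other query.
\item Every faithful simulation of $\CC$ queries, on every such $(f,x)$, all pairs of $\UU(f,x)$.
\end{enumerate}
Thus the least cost is $|\UU(f,x)|$, and one simulation minimizes the total number of queries and the number of each order, on all valid inputs at once.
\end{theorem}

\subsection{Sufficiency by Replay}

For any oracle $O$, define an oracle $O^\chi$ by
\[
O^\chi(t,r)=\sum_{k\in A_\chi(t,r)}b^\chi_{r,k}(t)\,O(\chi(t),k),
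\]
on the pairs with $t\in J$ and $\BB(t,r)\subseteq\Dom O$. If $O\subseteq O'$, then $O^\chi\subseteq (O')^\chi$. By~\eqref{eq:chain} we have $(E_f)^\chi=E_{g_f}$; the domains agree because $\BB(t,r)$ is never empty.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
\proofstep{1. The simulator.}
The states of $\Sim$ are the pairs $(x,M)$, where $x\in\R$ and $M$ is a table. On input $x$ it starts at $(x,\varnothing)$. The \emph{replay} of $(x,M)$ is the run of $\CC$ on $(M^\chi,x)$, which does not involve $f$.
\begin{itemize}
\item If the replay is valid, $(x,M)$ is an output state. Its value and its annotation are the output and the record of the replay.
\item If the replay waits at $(t,r)$ with $t\in J$, then $(x,M)$ is a query state. It asks for the pair of least order in the nonempty set $\BB(t,r)\setminus\Dom M$, and adds the response to $M$.
\item Otherwise $(x,M)$ is a blocking state.
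\end{itemize}

\proofstep{2. Verification.}
Fix $f\in\FK$ and $x\in\R$, and let $\rho$ be the run of $\CC$ on $(g_f,x)$. Every table reached by $\Sim$ satisfies $M\subseteq E_f$, and so $M^\chi\subseteq E_{g_f}$. By Lemma~\ref{lem:runs}(a), each replay either equals $\rho$ or waits at a query of $\rho$.

Suppose that $\Sim$ reaches an output state $(x,M)$. Its replay is valid, so it equals $\rho$. Hence $\rho$ is valid, and $\Sim$ has the right output and annotation. Since $M^\chi$ answers all queries of $\rho$, we also have $\UU(f,x)\subseteq\Dom M$.

Conversely, suppose that $\rho$ is valid. Then all its nodes lie in $\chi^{-1}(I_f)$. So at each state $\Sim$ either outputs, or asks for a pair of $\UU(f,x)$ that it has not asked before and receives a response. As $\UU(f,x)$ is finite, $\Sim$ reaches an output state. Its queries are distinct elements of $\UU(f,x)$, and by the preceding paragraph they exhaust this set.
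\end{proof}

\subsection{Necessity by a Cutoff}

\begin{lemma}[An unread active pair]\label{lem:cutoff}
Let $f\in\FK$, $t\in\chi^{-1}(I_f)$ and $r\in\Nn$. Suppose that a valid run of some procedure on $(f,x)$ does not query a pair $(a,k)\in\BB(t,r)$. Then there is $\tilde f\in C^\infty(I_f)$ such that the run on $(\tilde f,x)$ is the same and $g_{\tilde f}^{(r)}(t)\ne g_f^{(r)}(t)$.
\end{lemma}

\begin{proof}
The run has finitely many nodes. Take a smooth function $\varphi$ equal to $1$ near $a$ and to $0$ near each of those nodes other than $a$, and put
\[
\tilde f(y)=f(y)+\varphi(y)\,\frac{(y-a)^k}{k!},\qquad y\in I_f.
\]
At $a$ this raises the derivative of order $k$ by $1$ and changes no other derivative. At the other nodes it changes nothing. The run is therefore the same, by Lemma~\ref{lem:runs}(b), while~\eqref{eq:chain} gives $g_{\tilde f}^{(r)}(t)-g_f^{(r)}(t)=b^\chi_{r,k}(t)\ne0$.
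\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Let $(t,r,g_f^{(r)}(t))$ be an entry of the record of $\CC$, and suppose that a faithful simulation omits a pair of $\BB(t,r)$. On the function $\tilde f$ of Lemma~\ref{lem:cutoff}, the simulation ends in the same state, so its annotation still contains this entry. By faithfulness, that annotation is a record of responses of $g_{\tilde f}$. Hence $g_f^{(r)}(t)=g_{\tilde f}^{(r)}(t)$, a contradiction.
\end{proof}

\subsection{Consequences and Scope}

With $\chi$ the identity of $\R$, Theorem~\ref{thm:main}(a) removes the repeated queries of any procedure without changing its domain or output, which is \cite[Lemma 6.1]{cm}. The cost of one response \cite[Theorem 8.6]{cm} is equally immediate.

\begin{corollary}[Cost of one derivative]
Fix $r\in\Nn$. Consider the procedures that, for every $f\in\FK$, are valid on $(f,t)$ exactly when $t\in\chi^{-1}(I_f)$, and then output $g_f^{(r)}(t)$. On every valid input, each of them queries all pairs of $\BB(t,r)$, and one of them makes just these $|A_\chi(t,r)|$ queries.
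\end{corollary}

\begin{proof}
Necessity is Lemma~\ref{lem:cutoff}. For sufficiency, apply Theorem~\ref{thm:main}(a) to the procedure that, on input $t$, asks $(t,r)$ and returns the response.
\end{proof}

\begin{remark}[Internal work]
The type of a state $(x,M)$ depends on the outcome of a possibly infinite replay, as the model permits. Nothing essential rests on this. The replay can be carried out step by step through internal states, and an infinite replay then gives an infinite run instead of a blocking state. The valid inputs and the queries remain the same.
\end{remark}

\begin{remark}[Smaller classes of functions]
We may choose $\varphi$ with compact support in $I_f$ and multiply the perturbation by any $\varepsilon\ne0$. For small $\varepsilon$, this preserves the condition $f'>0$, and likewise $f''>0$. So Theorem~\ref{thm:main}(b) also holds when faithfulness is required only on one of these subclasses, a case not covered in~\cite{cm}. For polynomial or analytic functions, use instead
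\[
\varphi(y)=\prod_{z}\biggl(1-\Bigl(\frac{y-a}{z-a}\Bigr)^{N}\biggr)^{N},
\]
where $z$ runs over the queried nodes other than $a$, and $N$ exceeds $r$ and all queried orders. This polynomial is $1+O((y-a)^N)$ at $a$ and $O((y-z)^N)$ at each $z$, which is all that Lemma~\ref{lem:cutoff} needs.
\end{remark}

\section{Successive Changes and Modular Cost}\label{sec:composition}

\subsection{The Two Tasks as Faithful Simulations}

Let $\psi:L\to J$ be a second smooth diffeomorphism between open intervals. Fix $t\in L$ and $r\ge1$, and put $u=\psi(t)$ and $a=\chi(u)$. Write
\[
\beta_j=b^\psi_{r,j}(t),\qquad
\alpha_{j,k}=b^\chi_{j,k}(u),\qquad
\gamma_k=b^{\chi\circ\psi}_{r,k}(t).
\]
Applying~\eqref{eq:chain} twice gives $\gamma_k=\sum_{j=k}^r\beta_j\alpha_{j,k}$. Define
\[
\Smid=\{j:\beta_j\ne0\},\qquad
\Smod=\bigcup_{j\in\Smid}A_\chi(u,j),\qquad
\Sdir=\{k:\gamma_k\ne0\}.
\]
Each of these sets contains $r$.

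A procedure solves the \emph{direct task} if, for all $f\in\FK$ and $x\in\R$, it is valid on $(f,x)$ exactly when $a\in I_f$, and then outputs $(f\circ\chi\circ\psi)^{(r)}(t)$. It solves the \emph{modular task} if, in addition, its final annotation lists the triples $(u,j,g_f^{(j)}(u))$ for $j\in\Smid$, in increasing order of $j$. Let $\cd$ and $\cm$ be the least numbers of queries that solutions make on a given valid input. The next result is \cite[Theorem 9.4]{cm}.

\begin{theorem}[Direct and modular costs]\label{thm:costs}
We have $\cm=|\Smod|$, $\cd=|\Sdir|$ and $\Sdir\subseteq\Smod$. Each minimum is attained by one procedure on all valid inputs. The saving $\cm-\cd$ is the number of $k\in\Smod$ with $\gamma_k=0$.
\end{theorem}

\begin{proof}
Let $\CC$ ask $(u,j)$ for $j\in\Smid$ in increasing order and output $\sum_j\beta_j\eta_j$, where $\eta_j$ is the response to $(u,j)$. The solutions of the modular task are exactly the faithful simulations of $\CC$ under $\chi$, and here $\UU=\{a\}\times\Smod$.

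Let $\CC'$ ask $(t,r)$ and output the response. The solutions of the direct task, with each output state $s$ annotated by $(t,r,A(s))$, are the faithful simulations of $\CC'$ under $\chi\circ\psi$. Here $\UU=\{a\}\times\Sdir$.

Theorem~\ref{thm:main} gives both costs. Finally, $\gamma_k\ne0$ forces $\beta_j\alpha_{j,k}\ne0$ for some $j$, so $\Sdir\subseteq\Smod$.
\end{proof}

\subsection{A Change Followed by Its Inverse}

\begin{lemma}[Many active orders]\label{lem:growth}
If $\chi^{(m)}(u)\ne0$ for some $m\ge2$, then $|A_\chi(u,r)|\to\infty$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Write $T_u(z)=\chi'(u)\,z\,(1+W(z))$, where $W$ is a nonzero formal series without constant term. For each $n\ge0$, the expression
\[
P_n(k)=[z^n](1+W)^k=\sum_{\ell=0}^n\binom k\ell\,[z^n]W^\ell
\]
is a polynomial in $k\in\Nn$. By~\eqref{eq:chain}, for $r\ge n$ the order $r-n$ is active exactly when $P_n(r-n)\ne0$. Thus, whenever $P_n$ is not the zero polynomial, $r-n$ is active for all large $r$. There are infinitely many such $n$, since otherwise all powers of $1+W$ would be polynomials of bounded degree, which forces $W=0$.
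\end{proof}

We can now deduce \cite[Theorem 9.9 and Corollary 9.10]{cm}.

\begin{theorem}[Dichotomy and affine characterization]
Let $u\in J$, and take $\psi=\chi^{-1}$ and $t=\chi(u)$. Then $\cd=1$ for every $r\ge1$.
\begin{enumerate}
\item If $\chi^{(m)}(u)=0$ for all $m\ge2$, then $\cm=1$ for every $r\ge1$.
\item Otherwise $\cm\to\infty$ as $r\to\infty$.
\end{enumerate}
Consequently, $\cm$ is bounded over all $u\in J$ and $r\ge1$ if and only if $\chi$ is affine, and then it is always $1$.
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:costs}. Since $\chi\circ\psi$ is the identity, $\Sdir=\{r\}$. In case (a) we have $T_u(z)=\chi'(u)z$, so the matrix $(\alpha_{j,k})$ is diagonal with nonzero diagonal entries. Hence $\Smod=\Smid=\Sdir$. In case (b), $r\in\Smid$ gives $\Smod\supseteq A_\chi(u,r)$, and Lemma~\ref{lem:growth} applies. An affine change falls under (a) at every point, and any other change has a point where $\chi''\ne0$.
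\end{proof}

\section{Conclusions}

The optimal simulation theorem of~\cite{cm} follows from the composition formula and two applications of Lemma~\ref{lem:runs}. Comparing a finite table with the full oracle shows that replay is faithful and reads just the active pairs. Comparing $f$ with a localized perturbation shows that none of those pairs can be left out. The costs for two successive changes are special cases, and the dichotomy needs only the short count in Lemma~\ref{lem:growth}. As in~\cite{cm}, all these costs count scalar queries for tasks that prescribe the responses to be recovered. They say nothing about arithmetic work, or about simulations that need only match the final output of $\CC$.

\end{document}
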